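# HOW A POPULATION OF MODELS AVOIDS PREMATURE CONVERGENCE: GAUSSIAN PROJECTION WITH EXACT EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single Gaussian model that is repeatedly refitted to its best samples can collapse on a slope. The projection algorithm of Chen and Zhou (2013) also refits a Gaussian, but to the parameters of a population of models. We ask whether this second level prevents the collapse. We show that it does for the algorithm with exact expectations, linear weights, and one random scale per model. For coercive $C^2$ objectives satisfying a mild condition on level sets, collapse to a point is possible only at a critical value. If the objective also has negative radial derivative away from its maximizer, the algorithm converges from every nondegenerate start, at least polynomially fast when the maximum is nondegenerate. On a linear function, with elite fraction below one half and nonzero initial mean scale, it travels distance $k^{\zeta+o(1)}$ in $k$ iterations, for an explicit dimension-free exponent $\zeta$.

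## 1 INTRODUCTION

Many black-box optimization methods alternate between sampling from a Gaussian model and refitting it to the better samples. Examples are the cross-entropy method (Rubinstein and Kroese 2004) and Gaussian estimation of distribution algorithms. Their best-known defect is premature convergence. On a slope the variance shrinks geometrically, so the mean travels a bounded distance even with infinitely many samples (González et al. 2002, Grahl et al. 2005).

The usual remedies modify the update. They inflate the variance (Bosman et al. 2007), prescribe its schedule (Andrieu et al. 2024), reweight toward a reference distribution (Hu et al. 2007), or use a small learning rate. In the last case, convergence results are available for isotropic models (Akimoto et al. 2012, 2022). For an adaptive covariance matrix, Kimura and Akimoto (2026) prove convergence of the exact recursion on strongly convex quadratics. They require an elite fraction below one half, a learning rate below a critical value, and an assumption on the condition numbers along the run.

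Chen and Zhou (2013) introduced population model-based optimization (PMO) for a different purpose, that of representing multimodal objectives. Their projection algorithm, PMO-PSMC, draws a population of models and scores each by *one* candidate solution. It then fits independent normal distributions to the weighted model parameters, using none of the remedies above. Their convergence theorem assumes that the projection errors vanish sufficiently fast, and they give checkable conditions only for the variant with artificial noise. This leaves a natural question: does the Gaussian refit still collapse prematurely when it acts on models instead of solutions?

Two effects work against collapse. A single candidate carries limited information about its model, so the parameter variances shrink slowly. Also, selection on a slope favors models with a large scale. The second effect is familiar from quantitative genetics (Hill and Zhang 2004) and self-adaptive evolution strategies (Hansen 2006). Here, however, no mutation renews the population, curvature acts against large scales, and the variances may be arbitrarily anisotropic. We use Gaussian isoperimetry to show that the effect still prevails.

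Our results concern exact expectations and the linear weights of Chen and Zhou's experiments. They are: (1) for one scale per model and a running-maximum threshold, collapse is possible only at a critical value of a smooth coercive objective with thin level sets; (2) if the objective also has negative radial derivative away from its maximizer, the algorithm converges, with a polynomial bound at a nondegenerate maximum; (3) on linear functions, the exact growth exponent, for elite fractions below one half and nonzero initial mean scale. The convergence in (2) extends to one scale per coordinate when threshold increments have a positive minimum size. Results (1) and (2) hold for every elite fraction, with no learning rate and no assumption on the trajectory. We know of no earlier such guarantee for an unmodified, quantile-driven Gaussian refit.

Section 2 specifies the models. Section 3 states and proves the convergence results, section 4 compares one model with a population on a slope, and section 5 concludes.

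## 2 PROBLEM FORMULATION

We wish to maximize $H:\mathbb R^n\to\mathbb R$, and write $H^*=\sup H$. A model with parameter $\theta=(\mu,\sigma)$ generates the candidate
$$X=\mu+\sigma Z,\qquad Z\sim\mathcal N(0,I_n).$$
The population of models has a law $g(\cdot;\lambda)$, $\lambda=(m,s,a,t)$, with independent components
$$\mu_i\sim\mathcal N(m_i,s_i^2),\qquad \sigma\sim\mathcal N(a,t^2).$$
We use the signed standard deviation as the parameter, since a normally distributed variance could be negative. Put
$$S=\operatorname{diag}(s_i^2),\qquad q=\mathbb E\sigma^2=a^2+t^2 .$$
To pass to limits in $\lambda$, we write $\mu=m+S^{1/2}U$ and $\sigma=a+tU_0$ with fixed independent standard normal $U$, $U_0$, $Z$.

We call this the *common-scale* family and use it unless stated otherwise. In the *separate-scale* family, which Chen and Zhou use in their experiments, $X_i=\mu_i+\sigma_iZ_i$ with independent $\sigma_i\sim\mathcal N(a_i,t_i^2)$. Setting $a=t=0$ gives the *single-model* method, which samples from $\mathcal N(m,S)$.

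## 3 PROJECTED POPULATION MODEL-BASED OPTIMIZATION

### 3.1 Framework

Fix $\rho\in(0,1)$ and $\varepsilon\ge0$. Let $P_k$ and $\mathbb E_k$ refer to the law of $(X,\theta)$ with parameter $\lambda_k$. The following is Algorithm 2 of Chen and Zhou (2013), with linear weights and with expectations replacing sample averages.

**Algorithm 1** Exact Projected PMO

1. Initialization: Choose $\lambda_1$ with positive standard deviations, and let $k=1$.
2. Observation: Let $\gamma_k=\sup\{l:P_k(H(X)\ge l)\ge\rho\}$. Put $y_k=\gamma_k$ if $k=1$ or $\gamma_k\ge y_{k-1}+\varepsilon$. Otherwise put $y_k=y_{k-1}$.
3. Updating: Let $F_k=\mathbb E_k(H(X)-y_k)_+$ and $db_k=F_k^{-1}(H(X)-y_k)_+\,dP_k$.
4. Projection: Let $\lambda_{k+1}$ consist of the means and standard deviations of the components of $\theta$ under $b_k$. Increase $k$ and return to step 2.

Call iteration $k$ *active* if $y_k=\gamma_k$, and let $y_\infty=\lim y_k$. Chen and Zhou use $\varepsilon=10^{-10}$. Our main case is $\varepsilon=0$, where $y_k$ is the running maximum of the quantiles. This is the case that separates a population from a single model. For $\varepsilon>0$ the threshold eventually freezes, and our proof for that case applies to a single model as well.

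### 3.2 Convergence Analysis

**Assumption 1** $H$ is $C^2$, and $H(x)\to-\infty$ as $|x|\to\infty$.

**Assumption 2** Each line parallel to a coordinate axis meets each level set of $H$ in a set of length zero.

**Assumption 3** There is an $x^*$ such that $\langle\nabla H(x),x-x^*\rangle<0$ for all $x\ne x^*$.

**Assumption 4** $\nabla^2H(x^*)$ is negative definite.

A real-analytic function satisfying Assumption 1 satisfies Assumption 2. This covers all four benchmarks of Chen and Zhou. Assumption 3 holds for differentiable concave functions with a unique maximizer, and it allows nonconvex star-shaped superlevel sets. Their Powell function satisfies all four assumptions.

Under Assumptions 1–2, $H(X)$ has no atoms. Hence $y_k<H^*$, $F_k>0$, and all variances stay positive and finite. When $\varepsilon=0$,
$$P_k(H(X)>y_k)\le\rho,\quad\text{with equality at active iterations.}\tag{1}$$

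The following theorems hold for every $\rho$ and every initialization in Algorithm 1.

**Theorem 1** Let $\varepsilon=0$. Under Assumptions 1–2, either $y_\infty$ is a critical value of $H$ or $\inf_kF_k>0$. If the law of $X$ under $P_k$ converges to a point mass at $\bar x$, then $H(\bar x)$ is a critical value.

**Theorem 2** Let $\varepsilon\ge0$. Under Assumptions 1–3, $m_k\to x^*$ and $\mathbb E_{b_k}H(X)\to H^*$. For $\varepsilon>0$ this also holds for the separate-scale family.

**Theorem 3** Let $\varepsilon=0$. Under Assumptions 1–4 there are $c,C>0$, depending on $H$, $\rho$ and $\lambda_1$, such that
$$H^*-\mathbb E_{b_k}H(X)\le H^*-y_k\le Ck^{-c},\qquad |m_k-x^*|^2\le Ck^{-c}.$$

In the proofs, $c$ and $C$ denote positive constants that do not depend on $k$ and may change between occurrences. A prime on a parameter denotes its value after one update.

### 3.3 One Iteration

Fix a Lipschitz weight $w\ge0$, not identically zero, and let $F(\lambda)=\mathbb E_\lambda w(X)$. Let component $\theta_j$ have mean $\nu_j$ and standard deviation $\tau_j$. Differentiating the normal density gives
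$$\nu_j'=\nu_j+\tau_j^2\,\partial_{\nu_j}\log F,\qquad \tau_j'^2=\tau_j^2+\tau_j^4\,\partial^2_{\nu_j}\log F.\tag{2}$$
With $\alpha_j=(\nu_j'-\nu_j)/\tau_j$ and $\beta_j=\tau_j'^2/\tau_j^2-1$, it also gives
$$\tau_j\partial_{\nu_j}\log F=\alpha_j,\qquad \tau_j\partial_{\tau_j}\log F=\alpha_j^2+\beta_j.\tag{3}$$
The Kullback–Leibler divergence of the new population law from the old one is
$$D=\tfrac12\sum_j\big(\alpha_j^2+\beta_j-\log(1+\beta_j)\big).\tag{4}$$
Write $D_k$ for its value at iteration $k$.

The first lemma is the standard expectation-maximization inequality. See Akimoto and Ollivier (2013) and Guilmeau et al. (2025) for its use in optimization.

**Lemma 1** Let $V_k=y_k+F_k=\mathbb E_k\max\{H(X),y_k\}$. Then $V_k+F_kD_k\le V_{k+1}\le H^*$. In particular, $F_{k+1}\ge F_k$ whenever $y_{k+1}=y_k$.

*Proof.* Take $w=(H-y_k)_+$. By Jensen's inequality,
$$\log\frac{F(\lambda_{k+1})}{F(\lambda_k)}=\log\mathbb E_{b_k}\frac{g(\theta;\lambda_{k+1})}{g(\theta;\lambda_k)}\ge\mathbb E_{b_k}\log\frac{g(\theta;\lambda_{k+1})}{g(\theta;\lambda_k)}=D_k .$$
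The last equality holds because the log-ratio involves only the matched moments. Hence $V_{k+1}\ge\mathbb E_{k+1}\max\{H(X),y_k\}\ge y_k+F_ke^{D_k}$. ∎

**Lemma 2** (a) In either family, if $P_\lambda(X\in[-r,r]^n)\ge p_0>0$, then every entry of $\lambda$ is at most $C(p_0)r$ in absolute value.

(b) Let $\varepsilon=0$ and let Assumptions 1–2 hold. If $\{H\ge y_k\}\subset[-r,r]^n$, then every entry of $m_k$ and $s_k$ is at most $C(\rho)r$ in absolute value.

*Proof.* (a) The laws of $X_i/(|m_i|+s_i+|a|+t)$, including degenerate ones, form a weakly compact family in which no member has an atom at zero. Their mass on $[-\delta,\delta]$ therefore tends to zero uniformly as $\delta\to0$. For separate scales, replace $a,t$ by $a_i,t_i$.

(b) Let $l\le k$ be the last active iteration, so that $y_l=y_k$. By (1) and (a), at time $l$ we have $|m_i|\le\bar r$ and $s_i\le2\bar r$, where $\bar r=Cr\ge r$. We show that these bounds persist.

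Given $(X,\sigma)$, the variable $\mu_i$ is normal with mean $m_i+\eta(X_i-m_i)$ and variance $(1-\eta)s_i^2$, where $\eta=s_i^2/(s_i^2+\sigma^2)$. Weighting by a function of $X$ preserves this conditional law, and $|X_i|\le\bar r$ under the weighted law $b$. Thus $|m_i'|\le\bar r$ and
$$s_i'^2\le\mathbb E_b(\mu_i-m_i)^2\le4\bar r^2\,\mathbb E_b(1-\eta+\eta^2)\le4\bar r^2.\qquad∎$$

To describe the update of the scale, let $Y_v\sim\mathcal N(m,S+vI)$, $G(v)=\mathbb Ew(Y_v)$, and $W=\sigma^2-q$. Then $F=\mathbb EG(\sigma^2)$, and moment matching gives
$$F\,(q'-q)=\mathbb E\big[W\,(G(\sigma^2)-G(q))\big].\tag{5}$$
There is an absolute constant $c_0>0$ such that
$$2t^2q\le\mathbb EW^2\le2q^2,\qquad \mathbb E[W^2;\,q<\sigma^2\le3q]\ge c_0\,\mathbb EW^2.\tag{6}$$
Indeed, $\mathbb EW^2=4a^2t^2+2t^4$. Also, $W/\|W\|_2=\xi_1U_0+\xi_2(U_0^2-1)$ with $\xi_1^2+2\xi_2^2=1$. Each such variable lies in $(0,1)$ with positive probability, so compactness and Fatou's lemma give the last inequality.

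### 3.4 A Lower Bound on the Scale

We treat two settings together, under Assumptions 1–2. Let
$$h_k(x)=\big(H(d_kx)-y_k\big)/d_k^2 .$$

- **Setting A:** $y_\infty$ is not a critical value, $d_k=1$, and $h=H-y_\infty$.
- **Setting B:** Assumptions 3–4 hold with $x^*=0$, $y_\infty=H^*$, $d_k^2=H^*-y_k$, and $h(x)=1+\frac12x^T\nabla^2H(0)x$.

In both settings $h_k\to h$ in $C^2$ on compact sets, and the sets $\{h_k\ge0\}$ lie in a fixed cube. In Setting B the latter follows from $H^*-H(x)\ge c|x|^2$ on $\{H\ge y_1\}$. The weights $(h_k)_+$ are therefore uniformly bounded and uniformly Lipschitz. The limit $h$ is positive somewhere and has nonzero gradient on its zero set. That zero set meets coordinate lines in null sets.

Write $\hat\lambda_k=\lambda_k/d_k$, $\hat q_k=q_k/d_k^2$ and $\hat F_k=F_k/d_k^2$. Iteration $k$ is the update of $\hat\lambda_k$ with weight $(h_k)_+$, and its result is $\lambda_{k+1}/d_k$.

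For the rest of this subsection $\varepsilon=0$, so $\hat m_k$ and $\hat s_k$ are bounded by Lemma 2(b). Define $Y_v$ and $G$ from these rescaled quantities, and put $p(v)=P(h_k(Y_v)>0)$. We omit hats inside the proofs.

**Lemma 3** There are $v_0,C>0$ such that, for all large $k$:

(i) if $0\le v\le\bar v\le v_0$, then $p(\bar v)\ge p(v)/3$ and $1-p(\bar v)\ge(1-p(v))/3$;

(ii) $G(v)\le Cp(v)$ and $G'(v)\ge-Cp(v)$.

Moreover:

(iii) for every $K>0$ and $p_1<1$ there is $\delta_1>0$ such that $G'(v)\ge Kp(v)$ whenever $k\ge1/\delta_1$, $v\le v_0$, $G(v)\le\delta_1$ and $p(v)\le p_1$.

*Proof.* (i) It suffices to show that, for large $k$, small $u$ and every $x$, the point $x+\sqrt uZ$ stays in the same one of the sets $\{h_k>0\}$, $\{h_k\le0\}$ as $x$ with probability at least $1/3$. Suppose this fails along a sequence with $k\to\infty$ and $u\to0$, at points $x_k$, and pass to a subsequence. If $|x_k|\to\infty$, or if $x_k\to x$ with $h(x)\ne0$, the probability tends to one. If $x_k\to x$ with $h(x)=0$, then
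$$\frac{h_k(x_k+\sqrt uZ)-h_k(x_k)}{\sqrt u}\to\langle\nabla h(x),Z\rangle,$$
so the probability has lower limit at least $1/2$. Each case is a contradiction.

(ii) The first bound holds because the weights are uniformly bounded. For large $k$ we have $|\nabla h_k|\ge c$ on $\{h_k=0\}$. Let $\pi_v$ be the density of $Y_v$. The heat equation and Green's identity give
$$2G'(v)=\int_{\{h_k=0\}}|\nabla h_k|\,\pi_v\,dA+\int_{\{h_k>0\}}\Delta h_k\,\pi_v\,dx .$$
The first term is nonnegative and the second is at least $-Cp(v)$.

(iii) Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I=\phi\circ\Phi^{-1}$. The Gaussian isoperimetric inequality (Borell 1975) implies that a smooth set of $\mathcal N(m,\Sigma)$-probability $p$ has density-weighted surface area at least $\mathcal I(p)/\|\Sigma\|^{1/2}$, with $\|\cdot\|$ the operator norm. Hence
$$\frac{G'(v)}{p(v)}\ge\frac{c\,\mathcal I(p(v))}{p(v)\,\|S+vI\|^{1/2}}-C.\tag{7}$$

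Suppose (iii) fails along a sequence with $k\to\infty$ and $G(v)\to0$. The right side of (7) is then bounded above. The ratio $\mathcal I(p)/p$ is bounded away from zero on $(0,p_1]$ and tends to infinity as $p\to0$. Since $\|S+vI\|$ is bounded, both $p(v)$ and $\|S+vI\|$ stay away from zero.

Along a subsequence, $Y_v$ converges to a normal vector $Y$ with independent coordinates, at least one of them nondegenerate. By Fubini's theorem $P(h(Y)=0)=0$, so $P(h(Y)>0)=\lim p(v)>0$. This contradicts $\mathbb Eh_+(Y)=\lim G(v)=0$. ∎

**Lemma 4** (a) There is $\delta>0$ such that, for large $k$, the conditions $\hat F_k\le\delta$ and $\hat q_k\le\delta$ imply $q_{k+1}\ge q_k$.

(b) For every $\delta>0$ there is $c>0$ such that, for large $k$, $\hat q_k\ge\delta$ implies $q_{k+1}\ge cd_k^2$.

(c) If $\inf\hat q_k>0$, then $\inf\hat F_k>0$.

*Proof.* (a) Take $\delta\le v_0/3$. We first bound $x=1-p(q)$ from below. For $v\le q$, Lemma 3(i) gives $1-p(v)\le3x$. For $v>q$, the divergence of the law of $Y_v$ from that of $Y_q$ is at most $nv/(2q)$. The data-processing inequality then gives
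$$(1-p(v))\log(1/x)\le nv/(2q)+\log2 .$$
Averaging over $v=\sigma^2$ and using (1), we obtain
$$1-\rho\le3x+\frac{n/2+\log2}{\log(1/x)}.$$
So $x\ge c(n,\rho)$. By Lemma 3(i), there is $p_1=p_1(n,\rho)<1$ with
$$p(q)/3\le p(v)\le p_1\qquad(q\le v\le v_0).$$

Fix $K$, to be chosen below, and take $\delta_1$ from Lemma 3(iii). On $[q,3q]$ the Lipschitz bound gives $G\le F+C\sqrt q$, which is less than $\delta_1$ if $\delta$ is small. We bound $T(v)=(v-q)(G(v)-G(q))$ on four ranges.

- For $v\le q$, Lemma 3(i) and (ii) give $T(v)\ge-3Cp(q)(v-q)^2$.
- For $q<v\le3q$, Lemma 3(iii) gives $T(v)\ge(K/3)p(q)(v-q)^2$.
- For $3q<v\le v_0$, we have $T(v)\ge0$. Indeed, on $[q,v_0]$ the function $G$ increases wherever it is at most $\delta_1$, so it cannot fall below $G(q)$.
- For $v>v_0$, we have $T(v)\ge-(v-q)G(q)\ge-(2C/v_0)p(q)(v-q)^2$.

By (5) and (6),
$$F\,(q'-q)\ge p(q)\,\mathbb EW^2\,\big(c_0K/3-3C-2C/v_0\big).$$
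Since $C$ and $v_0$ do not depend on $K$, a large $K$ makes this nonnegative.

(b) The function $G$ is uniformly bounded above. It is also uniformly bounded away from zero on each compact subinterval of $(0,\infty)$, because $m$ and $S$ are bounded and $h_k\ge c$ on a fixed ball.

Put $u=\sqrt{\delta/2}$, and assume $a\ge0$ by symmetry. Then
$$P(|\sigma|\le u)\le e^{9/2}P(u\le\sigma\le3u).$$
If $a\ge u$, this follows by reflection about $u$. If $a<u$, then $t\ge u$, and it follows by comparing densities. After weighting by $G(\sigma^2)$ we obtain $b(|\sigma|\le u)\le Cb(|\sigma|\ge u)$. Hence $q'\ge u^2/(1+C)$.

(c) At active iterations $\hat\lambda_k$ is bounded, by Lemma 2(a). As $q\ge c$, the variable $\sigma^2$ lies in a fixed compact subinterval of $(0,\infty)$ with probability at least $1/2$. The lower bound on $G$ gives $\hat F_k\ge c$ at these iterations. Between them, $d_k$ is constant and $F_k$ is nondecreasing. ∎

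### 3.5 Proofs of the Theorems

*Proof of Theorem 1.* By Lemma 1, $F_k=V_k-y_k$ converges. Suppose that $y_\infty$ is not critical and $F_k\to0$. In Setting A, Lemma 4(a) and (b) give $q_{k+1}\ge\min\{q_k,c\}$ for large $k$. Lemma 4(c) then contradicts $F_k\to0$.

Now suppose $X\to\bar x$ in law. Then $\gamma_k\to H(\bar x)$, so $H(\bar x)\le y_\infty$ and $F_k\to0$. Thus $y_\infty$ is critical. Infinitely many iterations are active, since otherwise $F_k$ would eventually be nondecreasing. Hence $y_\infty=H(\bar x)$. ∎

The next lemma turns a lower bound on $\hat F_k$ into progress. Its main step is that the parameter variances cannot decay faster than $1/k$.

**Lemma 5** Let Assumptions 1–3 hold with $x^*=0$. In Setting A or B, for either family and any $\varepsilon\ge0$, suppose $\inf\hat F_k>0$. Put
$$J_k=\mathbb E_{\hat\lambda_k}\big[-\langle\nabla h_k(X),X\rangle;\ h_k(X)>0\big]\ge0.$$
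Then $D_k\ge cJ_k^2/k$. Moreover, $\hat\lambda_k\to0$ along any subsequence on which $J_k\to0$.

*Proof.* By Lemma 2(a), $\hat\lambda_k$ is bounded. For a fixed $M$, the functions $(h_k)_++M|x|^2/2$ are convex. The vector $X$ is affine in each $\nu_j$, with a slope of second moment at most $n$. Therefore $|\partial_{\nu_j}F|\le C$ and $\partial_{\nu_j}^2F\ge-nM$. As $F\ge c$, (2) gives $\tau_j'^2\ge\tau_j^2-C\tau_j^4$.

The weighted density of $\theta_j$ is at most $C/\tau_j$, so also $\tau_j'\ge c\tau_j$. Together these bounds give $\tau_j'^{-2}\le\tau_j^{-2}+C$. Since $d_k$ is nonincreasing, it follows that $\hat\tau_{j,k}^2\ge c/k$.

Multiplying $\lambda$ by $\eta$ multiplies $X$ by $\eta$. Differentiating $F(\eta\hat\lambda_k)$ at $\eta=1$ and using (3), we get
$$-J_k=\hat F_k\sum_j\big(\hat\nu_j\alpha_j/\hat\tau_j+\alpha_j^2+\beta_j\big).$$
If $D_k\le1$, then (4) gives $|\alpha_j|+|\beta_j|\le C\sqrt{D_k}$, and so $J_k\le C\sqrt{kD_k}$. If $D_k>1$, the same bound holds because $J_k$ is bounded.

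Finally, suppose $J_k\to0$ and $\hat\lambda_k\to\lambda$ along a subsequence. Then $\mathbb E_\lambda h_+(X)>0$. Since $\langle\nabla h(x),x\rangle<0$ for $x\ne0$, Fatou's lemma shows that $X=0$ almost surely on $\{h(X)>0\}$. Thus $X$ has an atom at zero, which forces $\lambda=0$. ∎

*Proof of Theorem 2.* Translate so that $x^*=0$, and suppose first that $y_\infty<H^*$. The only critical value is $H^*$, so Setting A applies. We have $\inf F_k>0$. For $\varepsilon=0$ this is Theorem 1. For $\varepsilon>0$ it follows from Lemma 1, because $y_k$ is eventually constant.

Lemma 1 now gives $\sum D_k<\infty$. By Lemma 5, $\sum J_k^2/k<\infty$, so $\lambda_k\to0$ along a subsequence. The monotone sequence $V_k$ therefore tends to $H^*$. Since $y_\infty<H^*$, this means that $H(X)\to H^*$ in probability.

If $\varepsilon>0$, then $y_\infty<H^*$ always holds. Hence $X\to0$ in probability, $\lambda_k\to0$ by Lemma 2(a), and $\mathbb E_{b_k}H(X)\to H^*$ by bounded convergence. This argument applies to both families.

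If $\varepsilon=0$, we obtain $y_k\ge\gamma_k\to H^*$, a contradiction. So $y_\infty=H^*$ and $\mathbb E_{b_k}H(X)\ge y_k\to H^*$. The sets $\{H\ge y_k\}$ shrink to $\{0\}$, and Lemma 2(b) gives $m_k\to0$. ∎

*Proof of Theorem 3.* By the preceding proof, Setting B applies. Let $\Gamma_k=H^*-V_k=d_k^2(1-\hat F_k)$. Since $h_k\le1$, (1) and Lemma 1 give
$$(1-\rho)d_k^2\le\Gamma_k\le d_k^2,\qquad\Gamma_{k+1}\le(1-\hat F_kD_k)\Gamma_k.\tag{8}$$

Put $Q_k=q_k/\Gamma_k$. We claim that $Q_{k+1}\ge Q_k$ whenever $k$ is large and $\hat q_k$ is sufficiently small. Otherwise there is a subsequence with $\hat q_k\to0$ and
$$q_{k+1}/q_k<\Gamma_{k+1}/\Gamma_k\le1-\hat F_kD_k .$$
Along it, Lemma 4(a) gives $\hat F_k>\delta$. By (5), (6) and the Lipschitz bound, $|q_{k+1}/q_k-1|\le C\sqrt{\hat q_k}\to0$. Hence $D_k\to0$.

Pass to a limit $Y\sim\mathcal N(m,S)$ of the rescaled candidates. We have $\mathbb Eh_+(Y)\ge\delta$ and $P(h(Y)>0)\le\rho$, so $S\ne0$. By (3) and (4), the derivatives of $\mathbb Eh_+(Y)$ in $m_i$ and $s_i$ vanish for each $i$ with $s_i>0$. Let $\bar x$ maximize $h$ on the affine support of $Y$. Then $\mathbb Eh_+(\bar x+\eta(Y-\bar x))$ has derivative zero at $\eta=1$. But this derivative equals
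$$\mathbb E[\langle\nabla h(Y),Y-\bar x\rangle;\ h(Y)>0],$$
which is negative because $h$ is strictly concave. This proves the claim.

The claim and Lemma 4(b) give $Q_{k+1}\ge\min\{Q_k,c\}$ for large $k$. Thus $\inf\hat q_k>0$ by (8), and $\inf\hat F_k>0$ by Lemma 4(c). No subsequence of $\hat\lambda_k$ tends to zero, since that would contradict (1). Lemma 5 therefore gives $D_k\ge c/k$ for large $k$. By (8), $d_k^2\le Ck^{-c}$, and Lemma 2(b) gives $|m_k|\le Cd_k$. ∎

## 4 COMPARISON ON A SLOPE

In this section $\varepsilon=0$ and $\rho<1/2$. Define
$$z=\Phi^{-1}(1-\rho)>0,\qquad\psi(x)=\mathbb E(U_0-x)_+,\qquad\chi=\phi/\psi,\qquad\kappa=-(\log\psi)''.$$
The formula $1/\chi(x)=\int_0^\infty ue^{-xu-u^2/2}du$ shows that $\chi$ is increasing and that $\chi(z)>z^2$. The normal hazard rate is strictly increasing, so $(1-\Phi)^2>\phi\psi$, that is, $\kappa>0$. Finally, $\rho/\psi(z)>z$, because $\rho/\psi(z)$ is the mean of $U_0$ under the weight $(U_0-z)_+$.

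We first check that the known failure of a single model (Grahl et al. 2005) persists with the present weights and thresholds.

**Proposition 1** Let Assumptions 1–2 hold, and let every component of $\xi=\nabla H(\bar x)$ be nonzero. If the single-model method starts from $m_1=\bar x$ with $\|S_1\|$ sufficiently small, then $S_k\to0$ and $\sup_k|m_k-\bar x|\le C\|S_1\|^{1/2}$.

*Proof.* Put $R^2=\sum\xi_i^2s_i^2$ and $e_i=\xi_is_i/R$. As $(m,S)\to(\bar x,0)$, we have $(H(X)-H(m))/R-\langle e,U\rangle\to0$ pointwise, and $(H(X)-H(m))_+/R\le C|U|$. At an active iteration, dominated convergence gives $y=H(m)+(z+o(1))R$ and
$$m_i'=m_i+s_i\big(e_i\rho/\psi(z)+o(1)\big),\qquad s_i'^2=s_i^2\big(1-\kappa(z)e_i^2+o(1)\big).$$
Thus $R'^2\le(1-\kappa(z)/n+o(1))R^2$. The next quantile is at least $H(m)+(\rho/\psi(z)+o(1))R>y$, so the next iteration is active too. The steps satisfy $|m'-m|\le CR$. By induction $R$ decays geometrically, and the run stays in the neighborhood where these estimates hold. ∎

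A population, in contrast, travels without bound.

**Theorem 4** Let $H(x)=\langle e,x\rangle$ with $|e|=1$. Use the common-scale family with $\varepsilon=0$, $\rho<1/2$ and $a_1\ne0$. Then
$$|a_k|=k^{\zeta+o(1)},\qquad H(m_k)=k^{\zeta+o(1)},\qquad \zeta=\frac1{2+\chi(z)-z^2}<\frac12 .$$

For Chen and Zhou's value $\rho=0.1$, the exponent is $\zeta\approx0.246$. It tends to $1/3$ as $\rho\to1/2$ and to $1/5$ as $\rho\to0$.

To cover every such initialization we need a correlation inequality. Its proof uses the duplicate-variable method familiar from the GHS inequality (Ellis et al. 1976).

**Lemma 6** Let $\sigma$ have density proportional to $\exp(\omega\sigma-\Psi(\sigma^2))$. Suppose $\omega>0$, and $\Psi$ is smooth and convex on $[0,\infty)$ with $\Psi'$ tending to a finite positive limit. Then $\mathbb E\sigma\ge\omega\operatorname{Var}\sigma$.

*Proof.* For independent copies of $\sigma$, put $x=\sigma_1+\sigma_2$ and $u=\sigma_1-\sigma_2$. We must show that $\mathbb E(x-\omega u^2)\ge0$. The joint density is proportional to $e^{\omega x-\Lambda}$, where $\Lambda=\Psi(\sigma_1^2)+\Psi(\sigma_2^2)$. With $\mathcal L=x\partial_u-u\partial_x$, we have
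$$\mathcal L(ue^{\omega x})=(x-\omega u^2)e^{\omega x},\qquad e^{-\Lambda}\mathcal L\Lambda=(x^2-u^2)\operatorname{sgn}(xu)\,A,$$
where $A=\frac12|\Psi'(\sigma_1^2)-\Psi'(\sigma_2^2)|e^{-\Lambda}$. The second identity uses convexity and $\sigma_1^2-\sigma_2^2=xu$.

The function $A$ is invariant under sign changes of $x$ and $u$, and under their exchange. Integrating by parts and symmetrizing, we obtain
$$\iint(x-\omega u^2)e^{\omega x-\Lambda}=2\iint_{x,u>0}(x^2-u^2)(u\sinh\omega x-x\sinh\omega u)\,A .$$
This is nonnegative because $\sinh(\omega x)/x$ increases for $x>0$. ∎

*Proof of Theorem 4.* Assume $a_1>0$ by symmetry. Coordinates with $e_i=0$ never change, so we discard them. Put
$$r^2=\sum e_i^2s_i^2,\qquad R^2=r^2+q,\qquad B=y-H(m),\qquad\varsigma^2=r^2+\sigma^2 .$$
Given $\sigma$, the variable $H(X)-H(m)$ is $\mathcal N(0,\varsigma^2)$. Hence $B\ge0$, and
$$G(\sigma^2)=\varsigma\,\psi(B/\varsigma),\qquad G'(\sigma^2)=\phi(B/\varsigma)/(2\varsigma).$$
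Equations (2), (5), (6) and Lemma 1 remain valid. They show that $q_k$ increases and that
$$H(m')-H(m)=r^2P(H(X)>y)/F>0.\tag{9}$$

*Step 1: $B\le CR$.* At an active iteration $l$, Chebyshev's inequality gives $B_l\le R_l/\sqrt\rho$. Since $\varsigma\ge cR$ with probability at least $1/2$, it follows that $F_l\ge cR_l$. If $l\le k$ is the last active iteration, then (9) and Lemma 1 give
$$B_k\le B_l\le CF_l\le CF_k\le CR_k .$$

*Step 2: $t/R\to0$.* The derivative $(\log G)'(\sigma^2)=\chi(B/\varsigma)/(2\varsigma^2)$ decreases to zero as $\sigma^2$ increases. Apply Lemma 6 with $\omega=a/t^2$ and $\Psi(v)=v/(2t^2)-\log G(v)$. It shows that $a_k/t_k^2$ is nondecreasing, so $t_k^2\le C\sqrt{q_k}$. This suffices if $q_k\to\infty$.

Otherwise $q'/q\to1$. By Step 1, $G'\ge c/R$ on $[q,3q]$. Since $F\le R$, (5) and (6) give $q'/q-1\ge ct^2/R^2$. So $t/R\to0$ in this case too.

*Step 3: $r/a\to0$.* By Step 2, $\varsigma/R\to1$ in $L^2$, and so $\gamma_k-H(m_k)=(z+o(1))R_k$. Thus $z_k=B_k/R_k$ is bounded and $\liminf z_k\ge z>0$. We have
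$$F=R(\psi(z_k)+o(1)),\qquad\partial_{m_i}F=e_i(1-\Phi(z_k)+o(1)),$$
$$\partial_{m_i}^2F=e_i^2\,\mathbb E[\phi(B/\varsigma)/\varsigma]=e_i^2(\phi(z_k)+o(1))/R .$$
The last step uses bounded convergence and $\phi(B/\varsigma)/\varsigma\le C/B$. By (2),
$$s_i'^2=s_i^2-(\kappa(z_k)+o(1))\,e_i^2s_i^4/R^2.\tag{10}$$
So $r'^2\le r^2-cr^4/(r^2+q)$ for large $k$. Since $q$ increases, $r^2/q\to0$. Consequently $R\sim\sqrt q\sim a$.

*Step 4: the scale.* Let $L(\sigma)=G(\sigma^2)$, so that $F=\mathbb EL(a+tU_0)$. Then
$$L'=\frac\sigma\varsigma\,\phi(B/\varsigma),\qquad L''=\frac{\phi(B/\varsigma)}{\varsigma}\Big(\frac{r^2}{\varsigma^2}+\frac{\sigma^2B^2}{\varsigma^4}\Big).$$
These satisfy $|L'|\le1$ and $|L''|\le C/B$. Bounded convergence gives $\partial_aF=\phi(z_k)+o(1)$ and $a\,\partial_a^2F=z_k^2\phi(z_k)+o(1)$. With $u=t^2/a^2\to0$, equation (2) becomes
$$\frac{a'}a=1+(\chi(z_k)+o(1))u,\qquad\frac1{u'}=\frac1u+\chi(z_k)\big(2+\chi(z_k)-z_k^2\big)+o(1).\tag{11}$$

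Hence $u_k\ge c/k$, so $a_k\to\infty$ and $B_k\to\infty$. Since $B$ decreases between active iterations, infinitely many iterations are active. For the last active $l\le k$,
$$B_k\le B_l=(z+o(1))\sqrt{q_l}\le(z+o(1))\sqrt{q_k}.$$
Therefore $z_k\to z$. Now (11) gives $u_k\sim\zeta/(\chi(z)k)$ and $a_{k+1}/a_k=1+(\zeta+o(1))/k$. This proves the assertion about $a_k$.

*Step 5: the mean.* By (10), the increments of $(e_is_i)^{-2}$ are $(\kappa(z)+o(1))/a_k^2$. The sequence $k/a_k^2$ tends to infinity, with increments $(1-2\zeta+o(1))/a_k^2$. The Stolz–Cesàro theorem gives
$$r_k^2\sim\frac{n(1-2\zeta)}{\kappa(z)}\,\frac{a_k^2}{k}.$$
By (9), $H(m_{k+1})-H(m_k)\sim\rho\,r_k^2/(\psi(z)a_k)$. This is asymptotic to a positive constant times $a_{k+1}-a_k$. A second application of Stolz–Cesàro shows that $H(m_k)/a_k$ has a finite positive limit. ∎

## 5 CONCLUSION

Refitting a Gaussian to a population of models changes its long-run behavior. With the same weights and thresholds, a single model can stop on a smooth slope, whereas the common-scale population reaches the maximizer under Assumptions 1–3. Recovery from a poor start can nevertheless be slow. On a linear function with $\rho=0.1$ and $a_1\ne0$, the distance traveled grows roughly as the fourth root of the iteration count.

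We have not treated finite samples or separate scales with $\varepsilon=0$, and the exponent in Theorem 3 is not explicit. For multimodal objectives, Theorem 1 excludes collapse at a noncritical value but does not assert convergence to a maximizer.

## REFERENCES

Akimoto, Y., A. Auger, and N. Hansen. 2012. "Convergence of the Continuous Time Trajectories of Isotropic Evolution Strategies on Monotonic $C^2$-composite Functions". In *Parallel Problem Solving from Nature XII*, 42–51.

Akimoto, Y., A. Auger, and N. Hansen. 2022. "An ODE Method to Prove the Geometric Convergence of Adaptive Stochastic Algorithms". *Stochastic Processes and their Applications* 145:269–307.

Akimoto, Y., and Y. Ollivier. 2013. "Objective Improvement in Information-Geometric Optimization". In *Foundations of Genetic Algorithms XII*, 1–10.

Andrieu, C., N. Chopin, E. Fincato, and M. Gerber. 2024. "Gradient-free Optimization via Integration". arXiv:2408.00888.

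Borell, C. 1975. "The Brunn–Minkowski Inequality in Gauss Space". *Inventiones Mathematicae* 30:207–216.

Bosman, P. A. N., J. Grahl, and D. Thierens. 2007. "Adapted Maximum-Likelihood Gaussian Models for Numerical Optimization with Continuous EDAs". CWI Report SEN-E0704.

Chen, X., and E. Zhou. 2013. "Population Model-based Optimization with Sequential Monte Carlo". In *Proceedings of the 2013 Winter Simulation Conference*.

Ellis, R. S., J. L. Monroe, and C. M. Newman. 1976. "The GHS and Other Correlation Inequalities for a Class of Even Ferromagnets". *Communications in Mathematical Physics* 46:167–182.

González, C., J. A. Lozano, and P. Larrañaga. 2002. "Mathematical Modelling of UMDAc Algorithm with Tournament Selection. Behaviour on Linear and Quadratic Functions". *International Journal of Approximate Reasoning* 31:313–340.

Grahl, J., S. Minner, and F. Rothlauf. 2005. "An Analysis of Iterated Density Estimation and Sampling in the UMDAc Algorithm". In *GECCO 2005 Late-Breaking Papers*.

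Guilmeau, T., E. Chouzenoux, and V. Elvira. 2025. "A Divergence-based Condition to Ensure Quantile Improvement in Black-box Global Optimization". *IEEE Transactions on Evolutionary Computation* 29 (4): 1017–1028.

Hansen, N. 2006. "An Analysis of Mutative σ-Self-Adaptation on Linear Fitness Functions". *Evolutionary Computation* 14 (3): 255–275.

Hill, W. G., and X.-S. Zhang. 2004. "Effects on Phenotypic Variability of Directional Selection Arising through Genetic Differences in Residual Variability". *Genetical Research* 83:121–132.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. "A Model Reference Adaptive Search Method for Global Optimization". *Operations Research* 55:549–568.

Kimura, R., and Y. Akimoto. 2026. "Beyond IGO-Flow: Toward Convergence Analysis of IGO in Continuous Spaces". arXiv:2606.17523.

Rubinstein, R. Y., and D. P. Kroese. 2004. *The Cross-Entropy Method*. New York: Springer.
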